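# Greedy Input Symbol Selection Is Near-Optimal at Every Size for Classical and Classical-Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter of limited complexity may use only $k$ input symbols of a channel, and wants them to attain the largest possible capacity $C_k$. Capacity is not submodular in the set of inputs, so the standard guarantee for greedy selection does not apply. We prove that greedy selection is nevertheless near-optimal for every discrete memoryless channel and every finite classical-quantum channel. Adding symbols one at a time, always with the largest increase in capacity, gives a single ordering whose first $k$ symbols lose less than $1.26$ bits and at most a fraction $3/\ln k$ of $C_k$, for all $k\ge2$ at once. In the worst case, no ordering improves the order of magnitude of either bound. For one prescribed $k$, a concave program and a new trace inequality reduce the loss to less than $0.88$ bits in polynomial time, also for noncommuting outputs. Unless P = NP, this is about $0.05$ bits from the best possible.

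## I. Introduction

We consider the task of keeping $k$ input symbols of a discrete memoryless channel (DMC) so that the restricted channel has the largest capacity. A small alphabet simplifies both ends of a link. A system that adapts its alphabet size also benefits from *nested* choices, since one stored ordering of the symbols then serves every $k$. The same task arises when the outputs are quantum states.

Mezghani et al. [2] approached the problem through the cut-off rate and the symbol error rate, and Schmeink and Zhang [3] treated capacity numerically. The closest work is by Egger et al. [1]. They showed that capacity is not submodular, so the guarantee of [4], which covers antenna selection [5], is unavailable. They pointed out the resulting lack of guarantees for greedy algorithms and left approximate submodularity open. They also bounded the loss of a *given* subset by $\chi^2$-distances and proposed a clustering heuristic. Their bound does not compare that heuristic with the best $k$ symbols.

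Guarantees are known for related objectives. The success probability of a one-shot code is submodular and has the optimal approximation ratio $1-1/e$ [6]. Concave coverage functions have optimal ratios given by Poisson expectations [7]. Neither objective involves optimizing an input distribution on the chosen set. For a broad class of set functions, nested solutions within a constant factor can be assembled from optimal subsets [8], but those subsets must first be found. The standard rates for greedy concave maximization depend on a curvature constant [9], which is unbounded for mutual information.

In this work, we show that plain greedy selection needs no assumption on the channel. Its first $k$ symbols $\mathcal S_k$ satisfy

$$C_k-C(\mathcal S_k)\le\min\Big\{1.26\text{ bits},\ \frac{3}{\ln k}\,C_k\Big\}\qquad\text{for all }k\ge2 .$$

The approximation ratio therefore tends to one, uniformly over all channels. Submodularity alone would have given only $1-1/e$. We complement this with a lower bound for all orderings, a version with an average cost constraint, and an algorithm with a smaller loss for a single $k$. All guarantees hold for classical-quantum channels.

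Informally, the right quantity to track is the exponential of the capacity. It is the maximum of a function of *unnormalized* input weights, and that function has diminishing returns even when the outputs do not commute. The relative bound needs a second idea: the value of a symbol used with a very small probability controls its value at every larger probability.

## II. Problem Formulation

*Notation:* Logarithms are natural, and constants given in bits are marked as such. We write $A\succeq B$ if $A-B$ is positive semidefinite. For $A\succeq0$, not necessarily of unit trace, $H(A):=-\operatorname{tr}A\log A$. A state is such a matrix of unit trace, and $D(\cdot\|\cdot)$ is the relative entropy of states. We use that $H$ is concave and $D$ is jointly convex.

A channel is a finite family $W=\{W_x\}_{x\in\mathcal X}$ of states on $\mathbb C^d$. A DMC is the case in which all $W_x$ are diagonal. For weights $a\in\mathbb R_+^{\mathcal X}$, let $W_a:=\sum_xa_xW_x$. An input distribution $p$ has mutual (Holevo) information

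$$I(p):=H(W_p)-\sum_xp_xH(W_x).$$

This function is concave, and for every state $Q$,

$$\sum_xp_xD(W_x\|Q)=I(p)+D(W_p\|Q).\tag{1}$$

Let $C(\mathcal R)$ be the maximum of $I(p)$ over distributions supported on $\mathcal R\subseteq\mathcal X$. The benchmark is

$$C_k:=\max_{|\mathcal R|\le k}C(\mathcal R)\le\log k .$$

**Definition 1** (Greedy Ordering). Let $\mathcal S_0=\emptyset$. The set $\mathcal S_{j+1}$ is obtained by adding a symbol $x\notin\mathcal S_j$ that maximizes $C(\mathcal S_j\cup\{x\})$. Ties are broken arbitrarily.

We ask: *How far can $C(\mathcal S_k)$ fall below $C_k$? How much better can another ordering, or another efficient algorithm, do?* The existing heuristic has no guarantee of this kind.

**Observation 1.** For every power of two $k\ge4$, there is a DMC with $C_k\ge\frac14\log k$ on which the clustering algorithm of [1] returns symbols of capacity at most $\log3$.

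In statements about running time, the matrices $W_x$ are given explicitly with rational entries. Each $C(\mathcal R)$ is then the value of a concave program and can be computed to $N$ digits in time polynomial in $N$ and the input size [10]. All proofs are in the Appendix.

## III. Theoretical Guarantees on Greedy Selection

We first establish an inequality that takes the place of submodularity. We then bound the absolute and the relative loss.

### A. A Substitute for Submodularity

**Definition 2** (Exponential Capacity). Let $F(\mathcal R):=e^{C(\mathcal R)}$ and $F(\emptyset):=0$. For $a\in\mathbb R_+^{\mathcal X}$, let

$$\Phi(a):=H(W_a)+\sum_xa_x\big(1-H(W_x)\big).$$

For a distribution $p$ and a mass $m\ge0$,

$$\Phi(mp)=m\big(1+I(p)-\log m\big).\tag{2}$$

The maximum over $m$ equals $e^{I(p)}$ and is attained at $m=e^{I(p)}$. Hence

$$F(\mathcal R)=\max\{\Phi(a):\operatorname{supp}a\subseteq\mathcal R\}.\tag{3}$$

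**Proposition 1.** Let $f(v):=1-v+v\log v$. For all $\mathcal S,\mathcal T\subseteq\mathcal X$ with $F(\mathcal S)<F(\mathcal T)$,

$$\sum_{x\in\mathcal T}\big[F(\mathcal S\cup\{x\})-F(\mathcal S)\big]\ \ge\ F(\mathcal T)\,f\!\left(\frac{F(\mathcal S)}{F(\mathcal T)}\right).$$

A monotone submodular function satisfies this inequality with $1-v$ in place of $f(v)$. Proposition 1 thus plays the role of the submodularity ratio of [11], with a ratio that depends only on how far $\mathcal S$ is from the target value.

### B. Bounding the Absolute Loss

For $s>0$, define $u(s)\in(0,1)$ by

$$\int_0^{u(s)}\frac{dv}{1-v+v\log v}=s .$$

Numerically, $u(1)\approx0.4205$ and $u(1/2)\approx0.2818$.

**Theorem 1.** For every channel, every greedy ordering and all $1\le j,k\le|\mathcal X|$,

$$C_k-C(\mathcal S_j)\le\log\frac1{u(j/k)}\le\log\Big(1+\frac{2k}{j}\Big).$$

In particular, $C_k-C(\mathcal S_k)<1.26$ bits for every $k$.

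Linear terms do not affect the proof. The theorem therefore remains true if $I(p)$ is replaced throughout by $I(p)-\lambda\sum_xp_xc_x$, for any symbol costs $c_x$. This also handles a hard constraint, such as one on average power.

**Corollary 1.** Let $c_x\ge0$, let $P>\min_xc_x$, and let $k$ be even. Let $C_k(P)$ be the maximum of $I(p)$ over distributions with at most $k$ mass points and average cost at most $P$. Such a distribution with $I(p)\ge C_k(P)-1.83$ bits can be found in polynomial time.

### C. Bounding the Relative Loss

Theorem 1 says little when $C_k$ is small. This can happen for arbitrarily large $k$, as on an erasure channel that erases almost everything. The next theorem covers such channels too.

**Theorem 2.** For every channel, every greedy ordering and all $2\le k\le|\mathcal X|$,

$$C(\mathcal S_k)\ge\Big(1-\frac3{\log k}\Big)C_k .$$

*Sketch of the Proof:* For states $V,Q$, consider the binary-input information

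$$J_t(V,Q):=H\big(tV+(1-t)Q\big)-tH(V)-(1-t)H(Q).$$

Let $Q$ be the capacity-achieving output of a nonempty set $\mathcal S$. Mixing in a symbol $x$ with probability $t$ shows that

$$C(\mathcal S\cup\{x\})\ge(1-t)C(\mathcal S)+J_t(W_x,Q).\tag{4}$$

The first lemma relates different values of $t$. A symmetrized classical relative of part (a) is [12, Lemma 2.5].

**Lemma 1.** (a) The ratio $J_t(V,Q)/(t\log\frac1t)$ is nondecreasing on $(0,1)$.

(b) If $0<b<1/e$ and $Q\succeq bV$, then

$$J_b(V,Q)\ge b\Big(1-\frac{2\log2-1}{\log(1/b)-1}\Big)D(V\|Q).$$

The second lemma finds, against any output state, a symbol that performs as well as an input of an erasure channel.

**Lemma 2.** Let $\log k>3$, and set

$$\eta:=\frac{2\log2-1}{\log(2k)-1},\qquad\delta:=\frac{(1-2\eta)\,C_k}{\log(2k)+1/e}.$$

For every state $Q$ there is an $x\in\mathcal X$ with $J_t(W_x,Q)\ge\delta\,t\log\frac1t$ for all $t\in[\frac1{2k},1]$.

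Inserting this in (4) shows that $e^{C(\mathcal S_j)/\delta}$ grows by at least $1/e$ per step until it reaches $k/e$. ∎

Searching exhaustively when $\log k\le4/\varepsilon$, and selecting greedily otherwise, gives a $(1-\varepsilon)$-approximation of $C_k$ for classical-quantum channels in polynomial time for each fixed $\varepsilon>0$.

The orders of magnitude in Theorems 1 and 2 cannot be improved by any ordering, however it is computed.

**Proposition 2.** There is a constant $c>0$ and, for every $N\ge1$, a DMC with the following property. In every ordering of its inputs, for $k=2N$ or $k=3N$, the first $k$ symbols lose at least $c$, and hence at least a fraction $c/\log k$ of $C_k$.

## IV. Input Symbol Selection by Concave Programming

When only one value of $k$ matters, the constant can be reduced. We draw weighted symbols at random and optimize the sampling distribution. Optimizing directly over a Poisson-type rounding is an idea of Dughmi, Roughgarden and Yan [13]. For noncommuting states, we optimize a concave lower bound on the rounded value. It comes from Lieb's concavity theorem [14], used as in [15], and we derandomize it with pessimistic estimators as in [16].

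Let $g(y):=1-e^{-y}$. For every $T\succeq0$,

$$H(T)=\int_0^\infty\big[\operatorname{tr}g(sT)-g(s)\operatorname{tr}T\big]\frac{ds}{s^2}.\tag{5}$$

Indeed, for scalar $T$ both sides vanish at $0$ and $1$ and have second derivative $-1/T$.

Let $\mu$ be a nonnegative measure of total mass $k$ on finitely many pairs $(x,\alpha)$ of a symbol and a weight $\alpha\ge0$. Define

$$G_s:=\sum\mu(x,\alpha)\,g(s\alpha W_x),\qquad m:=\sum\mu(x,\alpha)\,\alpha,\qquad\Lambda:=\sum\mu(x,\alpha)\,\alpha\big(1-H(W_x)\big),$$

$$\Psi(\mu):=\Lambda+\int_0^\infty\big[\operatorname{tr}g(G_s)-g(s)\,m\big]\frac{ds}{s^2}.\tag{6}$$

Since $g$ is concave, so is $\Psi$.

Given chosen pairs $(x_i,\alpha_i)_{i\le j}$, define $\Psi_j$ as follows. In (6), multiply each of $G_s$, $m$ and $\Lambda$ by $1-j/k$. Then add to them, respectively, $s\sum_i\alpha_iW_{x_i}$, $\sum_i\alpha_i$ and $\sum_i\alpha_i(1-H(W_{x_i}))$.

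**Algorithm 1** Selection of $k$ Input Symbols.

1. Restrict the weights $\alpha$ to a fine uniform grid in $[0,k]$ that contains $0$.
2. Maximize $\Psi(\mu)$ over measures $\mu$ of total mass $k$.
3. For $j=1,\dots,k$, choose the pair $(x_j,\alpha_j)$ that maximizes $\Psi_j$.
4. Output $\mathcal R=\{x_1,\dots,x_k\}$.

To state the guarantee, let $E_1(y):=\int_1^\infty e^{-ry}\,dr/r$ and $\kappa(y):=1-(1+y)e^{-y}$. The function $\psi(y):=yE_1(y)$ has a unique maximizer $y^\star\approx0.4348$. Put $\hat\psi(y):=\psi(\min\{y,y^\star\})$ and

$$\gamma_{\rm q}:=\int_0^\infty\frac{\kappa(s)}{s^2}\,\frac{\hat\psi(g(s))}{g(s)}\,ds\approx0.607\text{ nats}<0.88\text{ bits}.$$

**Theorem 3.** For every channel, every $k\le|\mathcal X|$ and every $\varepsilon>0$, Algorithm 1 can be run deterministically, in time polynomial in the input size and $1/\varepsilon$, so that $C(\mathcal R)\ge C_k-\gamma_{\rm q}-\varepsilon$.

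The main step is to show that $\Psi$ does not undervalue the optimal selection by much. This is the content of the following dimension-free trace inequality.

**Lemma 3.** Let $A_1,\dots,A_k\succeq0$ and $T=\sum_iA_i$. Then

$$\int_0^\infty\operatorname{tr}\Big[e^{-\sum_i(I-e^{-sA_i})}-e^{-sT}\Big]\frac{ds}{s^2}\le\gamma_{\rm q}\operatorname{tr}T .$$

To see how much room remains, we adapt the coverage reductions of [17] and [7] to arbitrary input weights. Let $\gamma:=\mathbb E[N\log N]\approx0.573$ nats $\approx0.827$ bits, where $N$ is Poisson with mean one.

**Proposition 3.** For every fixed $\varepsilon>0$, it is NP-hard to distinguish DMCs with $C_k=\log k$ from DMCs with $C_k\le\log k-\gamma+\varepsilon$, when $k$ is part of the input.

Unless P = NP, no polynomial-time algorithm therefore guarantees a constant loss smaller than $\gamma$.

## V. Conclusion

We showed that the failure of submodularity does little harm to greedy input selection. One greedy ordering is within a constant number of bits, and within a vanishing fraction, of the best subset of every size, for all finite classical and classical-quantum channels. The orders of both bounds are optimal among orderings. We have not determined the exact worst-case loss of the greedy ordering. We also leave open where in $[\gamma,\gamma_{\rm q}]$ the best polynomial-time loss for classical-quantum channels lies.

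## Appendix

### A. Counter-Examples for Clustering and for Nested Selection

By (3), $F$ is additive over groups of symbols that use disjoint sets of outputs.

*Proof of Observation 1:* Take the $k$ inputs of an erasure channel with erasure probability $3/4$. On a separate output set $\mathbb F_2^{\log_2k}$, add one input for each of the $k-1$ vectors $v\ne0$, uniform on $\{y:\langle v,y\rangle=1\}$.

The Jensen-Shannon divergence is $\frac14\log2$ within the first group, $\frac12\log2$ within the second, and $\log2$ across groups. The complete-linkage clustering of [1] therefore merges the whole first group and stops, since $k$ clusters remain. It keeps one symbol from that group. The second group has capacity at most $\log2$, so the result has $F\le1+2$. The first group alone has capacity $\frac14\log k$. ∎

*Proof of Proposition 2:* Consider the rows

$$V_1=(1,0,0),\quad V_2=(0,\tfrac12,\tfrac12),\quad V_3=(\epsilon,1-\epsilon,0),\quad V_4=(\epsilon,0,1-\epsilon).$$

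We have $F(\mathcal R)\le\min\{|\mathcal R|,3\}$, and $F(\mathcal R)=|\mathcal R|$ exactly when the rows have disjoint supports. For $\epsilon>0$, the only pair with $F=2$ is thus $\{1,2\}$. By continuity at $\epsilon=0$, we can fix $\epsilon>0$ so that $\{1,3,4\}$ is the unique best triple, with value $F^\star\in(2.8,3)$.

Choose $\lambda\in(F^\star-2,1)$ and define

$$d_1(\mathcal R):=2+\lambda(|\mathcal R|-2)-F(\mathcal R),\qquad d_2(\mathcal R):=F^\star+\tfrac12(|\mathcal R|-3)-F(\mathcal R).$$

Checking the sizes $0,\dots,4$ shows that both are nonnegative. Moreover, $d_1$ vanishes only at $\{1,2\}$, and $d_2$ only at $\{1,3,4\}$. Hence $d_1(\mathcal R)+d_2(\mathcal R')\ge c'>0$ whenever $\mathcal R\subseteq\mathcal R'$.

Take $N$ copies of this channel on disjoint outputs. For nested sets $\mathcal R\subseteq\mathcal R'$ of sizes $2N$ and $3N$, summing over the copies gives

$$\big(2N-F(\mathcal R)\big)+\big(F^\star N-F(\mathcal R')\big)\ge c'N .$$

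The values $2N$ and $F^\star N$ are attainable at these sizes, and both are at most $3N$. So one of the two sets has $F\le(1-c'/6)e^{C_k}$, and $c=c'/6$ works. ∎

### B. Proof of Proposition 1

For $A\succ0$ and $B\succeq0$,

$$H(A+B)-H(A)=-\int_0^1\operatorname{tr}\big[B\big(I+\log(A+tB)\big)\big]dt .$$

The logarithm is operator monotone, so this increment is nonincreasing in $A$. By continuity, the same holds for singular $A$. Telescoping gives, for all $a,b\in\mathbb R_+^{\mathcal X}$,

$$\sum_x\big[\Phi(a+b_xe_x)-\Phi(a)\big]\ge\Phi(a+b)-\Phi(a),\tag{7}$$

where $e_x$ is the unit vector at $x$.

Let $m=F(\mathcal S)$ and $M=F(\mathcal T)$, and let $p,p'$ achieve the capacities of $\mathcal S,\mathcal T$. Set $a=mp$, with $a=0$ if $\mathcal S=\emptyset$, and $b=(M-m)p'$. Then $\Phi(a)=m$. By (3), the sum in the proposition is at least the left side of (7).

The vector $a+b$ has mass $M$. By (2) and the concavity of $I$,

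$$\Phi(a+b)\ge M+m\log m+(M-m)\log M-M\log M=M+m\log\frac mM .$$

Subtracting $\Phi(a)=m$ leaves $Mf(m/M)$. ∎

### C. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1:* Let $u_i:=F(\mathcal S_i)e^{-C_k}$. We may assume $u_j<1$. Proposition 1, applied with an optimal set $\mathcal T$ of size at most $k$, gives

$$u_{i+1}-u_i\ge f(u_i)/k\qquad(0\le i<j).$$

Since $f$ decreases on $[0,1]$, we get $\int_{u_i}^{u_{i+1}}dv/f(v)\ge1/k$. Summing from $u_0=0$ yields $u_j\ge u(j/k)$.

Finally, $f(1)=f'(1)=0$ and $f''\ge1$ on $(0,1]$, so $f(v)\ge(1-v)^2/2$. Hence $s\le2u(s)/(1-u(s))$, that is, $1/u(s)\le1+2/s$. ∎

*Proof of Corollary 1:* Write $c(p)=\sum_xp_xc_x$. For $\lambda\ge0$, subtract $\lambda\sum_xa_xc_x$ from $\Phi$. Then (2), (3) and (7) hold for the concave objective $I-\lambda c$, and so does Theorem 1. Running $k/2$ greedy steps for this objective gives a distribution $p_\lambda$ with

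$$I(p_\lambda)\ge C_k(P)-\ell+\lambda\big(c(p_\lambda)-P\big),\qquad\ell:=\log\frac1{u(1/2)}<1.83\text{ bits}.\tag{8}$$

If $c(p_0)\le P$, we are done. For $\lambda>0$, the first greedy symbol is a cheapest one, so $c(p_\lambda)\le\min_xc_x+(\log k)/\lambda$. This is at most $P$ once $\lambda\ge(\log k)/(P-\min_xc_x)$.

Bisection therefore finds arbitrarily close $\lambda_1<\lambda_2$ with $c(p_{\lambda_1})>P\ge c(p_{\lambda_2})$. Mix these two distributions so that the cost is exactly $P$. The mixture has at most $k$ mass points. By (8) and concavity, its information is at least $C_k(P)-\ell-(\lambda_2-\lambda_1)\max_xc_x$. ∎

### D. Proof of Lemma 1

Restrict all matrices to the support of $V+Q$. Put $\Delta=V-Q$, $Q_t=Q+t\Delta$ and $J(t)=J_t(V,Q)$. For $0<t<1$, we have $-J''(t)=B(Q_t)$, where

$$B(X):=\int_0^\infty\operatorname{tr}\big[\Delta(X+z)^{-1}\Delta(X+z)^{-1}\big]dz .$$

The function $B$ is homogeneous of degree $-1$. It is also nonincreasing in $X$, because inversion reverses the semidefinite order and $\operatorname{tr}[\Delta Y\Delta Y']$ is nondecreasing in each of $Y,Y'\succeq0$.

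Let $b\ge0$ with $Q\succeq bV$. Then $Q-b\Delta\succeq0$, so

$$\frac{Q_t}{t+b}=\Delta+\frac{Q-b\Delta}{t+b}$$

is nonincreasing in $t$. Consequently,

$$-(t+b)J''(t)=B\big(Q_t/(t+b)\big)\ \text{ is nondecreasing on }(0,1).\tag{9}$$

(a) Fix $s\in(0,1)$, and choose $\theta$ so that $\xi(t):=J(t)-\theta\,t\log\frac1t$ vanishes at $s$. By (9) with $b=0$, the function $t\xi''(t)=tJ''(t)+\theta$ is nonincreasing. So $\xi$ is convex on some interval $[0,t_0]$ and concave on $[t_0,1]$. Also $\xi(0)=\xi(s)=\xi(1)=0$.

If $s\ge t_0$, concavity gives $\xi\ge0$ on $[s,1]$. If $s<t_0$, convexity gives $\xi\ge0$ on $[s,t_0]$, and concavity extends this to $[t_0,1]$. This proves (a).

(b) By (1), $R(t):=tD(V\|Q)-J(t)$ equals $D(Q_t\|Q)$. Thus $R(0)=R'(0)=0$ and $R(1)=D(V\|Q)$. The function $r(t):=(t+b)\log(1+t/b)-t$ satisfies $r(0)=r'(0)=0$ and $r''(t)=1/(t+b)$.

By (9), $R''/r''$ is nondecreasing. Two applications of the monotone form of l'Hôpital's rule show that $R/r$ is nondecreasing. Hence $R(b)\le D(V\|Q)\,r(b)/r(1)$. The claim follows from $r(b)=b(2\log2-1)$ and $r(1)\ge\log(1/b)-1$. ∎

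### E. Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2:* Let $p$ attain $C_k$ with at most $k$ mass points. All sums run over its support. Put

$$Q':=\tfrac12(Q+W_p),\qquad b_x:=\tfrac12\min\{p_x,1/k\},$$

so that $Q'\succeq b_xW_x$.

The identity $J_t(V,Q)=tD(V\|Q_t)+(1-t)D(Q\|Q_t)$ shows that $J_t$ is convex in $Q$. By (1), $J_t(V,Q)\le tD(V\|Q)$. Together with Lemma 1(b), these facts give

$$\begin{aligned}J_{b_x}(W_x,Q)&\ge2J_{b_x}(W_x,Q')-J_{b_x}(W_x,W_p)\\&\ge b_x\big[2(1-\eta)D(W_x\|Q')-D(W_x\|W_p)\big].\end{aligned}$$

Dividing by $b_x$, averaging over $p$ and using (1), we obtain

$$\sum_xp_x\frac{J_{b_x}(W_x,Q)}{b_x}\ge(1-2\eta)C_k .$$

On the other hand, $p_x\log\frac1{kp_x}\le\frac1{ek}$ for every $x$, so

$$\sum_xp_x\log\frac1{b_x}\le\log(2k)+\frac1e .$$

Some $x$ therefore satisfies $J_{b_x}(W_x,Q)\ge\delta\,b_x\log(1/b_x)$. Since $b_x\le1/(2k)$, Lemma 1(a) completes the proof. ∎

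*Proof of Theorem 2:* We may assume $L:=\log k>3$ and $C_k>0$. Let $y_j:=C(\mathcal S_j)/\delta$. This sequence is nondecreasing, and $y_1=0$.

Suppose that $j<k$ and $e^{y_j}<k/e$. Then $t:=e^{-1-y_j}$ exceeds $1/k$. By (4), Lemma 2 and the greedy choice,

$$y_{j+1}\ge(1-t)y_j+t(1+y_j)=y_j+t .$$

Hence $e^{y_{j+1}}\ge e^{y_j}(1+t)=e^{y_j}+1/e$. It follows that $e^{y_k}\ge k/e$, that is, $C(\mathcal S_k)\ge\delta(L-1)$.

We have $\log2+1/e<1.07$ and $2\eta\le0.78/(L-0.31)\le0.88/L$. Therefore

$$\frac{C(\mathcal S_k)}{C_k}\ge\frac{L-1}{L+1.07}\Big(1-\frac{0.88}L\Big)\ge1-\frac{2.95}L.\qquad∎$$

If capacities are compared only up to an error $2^{-N}$, each greedy step falls short of the best one by at most $2^{1-N}$. By Pinsker's inequality, a nonzero $C_k$ is at least inverse exponential in a polynomial of the input size. Polynomially many digits thus make the effect on both theorems negligible.

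### F. Proof of Lemma 3

Restrict to the support of $T$. Collecting the spectral decompositions of all $A_i$, write

$$T=\sum_lw_lP_l,\qquad G_s:=\sum_ig(sA_i)=\sum_lg(sw_l)P_l,$$

with $w_l>0$ and rank-one projections $P_l$, which need not be mutually orthogonal.

As $r$ runs from $1$ to $\infty$, the matrix $rG_{s/r}$ moves from $G_s$ to $sT$, with derivative $\sum_l\kappa(sw_l/r)P_l$. Hence

$$\operatorname{tr}\big[e^{-G_s}-e^{-sT}\big]=\sum_l\int_1^\infty\kappa(sw_l/r)\operatorname{tr}\big[P_l\,e^{-rG_{s/r}}\big]dr .$$

All terms are nonnegative, so we may integrate against $ds/s^2$ in any order. After substituting $s=r\sigma$, the left side of the lemma becomes

$$\sum_l\int_0^\infty\frac{\kappa(\sigma w_l)}{\sigma^2}\operatorname{tr}\big[P_l\,E_1(G_\sigma)\big]d\sigma.\tag{10}$$

We know that $G_\sigma\succeq g(\sigma w_l)P_l$. The function $E_1$ is decreasing, but it does not reverse the semidefinite order, so we pass through the inverse. Conjugating by $G_\sigma^{-1/2}$ shows that the rank-one matrix $g(\sigma w_l)G_\sigma^{-1/2}P_lG_\sigma^{-1/2}$ has norm at most one. Thus

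$$\operatorname{tr}\big[P_lG_\sigma^{-1}\big]\le1/g(\sigma w_l).\tag{11}$$

Next, $\psi'(y)=E_1(y)-e^{-y}$ and $\psi''(y)=e^{-y}(1-1/y)$. So $\psi'$ decreases from $+\infty$ on $(0,1]$ and increases to $0$ on $[1,\infty)$. It follows that $y^\star<1$ and that $\hat\psi$ is a concave majorant of $\psi$ with $\hat\psi(0)=0$.

The function $\Theta(z):=z\hat\psi(1/z)$ is then concave and nondecreasing, and $E_1(y)\le\Theta(1/y)$. Apply Jensen's inequality to the spectral distribution of $G_\sigma$ in the state $P_l$, and use (11):

$$\operatorname{tr}\big[P_lE_1(G_\sigma)\big]\le\Theta\big(\operatorname{tr}[P_lG_\sigma^{-1}]\big)\le\frac{\hat\psi(g(\sigma w_l))}{g(\sigma w_l)} .$$

After the substitution $s=\sigma w_l$, the $l$-th term of (10) is at most $\gamma_{\rm q}w_l$. Summing over $l$ proves the lemma. ∎

### G. Proof of Theorem 3

*The program has a large value.* Let $a$ be supported on a set of $k$ symbols, and let $\mu_a$ put unit mass on each of the $k$ pairs $(x,a_x)$. By (5), (6) and Lemma 3 with the matrices $a_xW_x$,

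$$\Psi(\mu_a)\ge\Phi(a)-\gamma_{\rm q}\sum_xa_x.\tag{12}$$

Take $a=e^{C_k-\gamma_{\rm q}}p$, where $p$ attains $C_k$. By (2), the right side equals $e^{C_k-\gamma_{\rm q}}$, which exceeds $1/2$. All weights lie in $[0,k]$.

*Rounding loses nothing.* Lieb's theorem [14] states that $X\mapsto\operatorname{tr}\exp(K+\log X)$ is concave on positive definite matrices, for every Hermitian $K$. Draw $(x,\alpha)$ from $\mu/k$, so that $\mathbb E\,e^{-s\alpha W_x}=I-G_s/k$. Jensen's inequality and $\log X\preceq X-I$ give

$$\mathbb E\operatorname{tr}e^{K-s\alpha W_x}\le\operatorname{tr}\exp\big(K+\log(I-G_s/k)\big)\le\operatorname{tr}e^{K-G_s/k}.$$

Apply this with

$$K=-s\sum_{i\le j}\alpha_iW_{x_i}-\Big(1-\frac{j+1}k\Big)G_s .$$

The linear terms are preserved in expectation, so a random next pair satisfies $\mathbb E\,\Psi_{j+1}\ge\Psi_j$. The best pair does at least as well. Moreover, $\Psi_0=\Psi(\mu)$, and by (5), $\Psi_k=\Phi(\sum_i\alpha_ie_{x_i})$. By (3), $F(\mathcal R)\ge\Psi(\mu)$.

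*Running time.* Rounding $a$ down to a grid of mesh $\theta$ moves each eigenvalue of $W_a$ by at most $k\theta$. An inverse polynomial mesh therefore changes the right side of (12) by any prescribed inverse polynomial amount at most.

Since $0\le y-g(y)\le y^2/2$, the integrands in $\Psi$ and $\Psi_j$, including the factor $s^{-2}$, are polynomially bounded near $s=0$. For all $s$, they are at most $(d+k^2)/s^2$ in absolute value. Away from zero they have polynomial Lipschitz constants. Riemann sums with polynomially many terms thus approximate all these integrals uniformly to inverse polynomial accuracy.

The sum that approximates $\Psi$ is concave in $\mu$ and can be maximized in polynomial time [10]. As the target value exceeds $1/2$, a total error of $\varepsilon/4$ in $F$ costs at most $\varepsilon$ in capacity for $\varepsilon\le1$. ∎

### H. Proof of Proposition 3

We use [7, Proposition 3.2]. For every $h\ge2$ and $\zeta>0$, there is an $R$ for which the following problem is NP-hard. We are given a regular $h$-uniform hypergraph $(V,E)$ and maps $\pi_{e,v}:[L]\to[R]$ for $v\in e\in E$, and must distinguish two cases:

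- **Yes:** some labeling $V\to[L]$ makes all $h$ projected labels agree on every edge.
- **No:** under every labeling, at most a fraction $\zeta$ of the edges contain two vertices whose projected labels agree.

*The channel.* Let $k=|V|$. The outputs are the pairs $(e,\omega)$ with $e\in E$ and $\omega:[R]\to e$. The input $(v,l)\in V\times[L]$ is uniform on

$$\{(e,\omega):v\in e,\ \omega(\pi_{e,v}(l))=v\},$$

which is a fraction $1/k$ of the outputs. In the Yes case, the $k$ inputs given by the labeling partition the outputs, so $C_k=\log k$.

For weights $a$, let $Z$ be the total weight of the inputs that reach a uniformly random output. Direct substitution gives

$$\Phi(a)=k\,\mathbb E\chi(Z),\qquad\chi(t):=t-t\log t\le1 .$$

*A Poisson bound.* Let $N_\nu$ be Poisson with mean $\nu$, and let $b_0:=e^{-\gamma}$. By (5),

$$\mathbb E\chi(bN_\nu)=\nu b+\int_0^\infty\big[g(\nu g(sb))-\nu b\,g(s)\big]\frac{ds}{s^2}.$$

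Bounding the outer $g$ by its tangent at $g(sb_0)$ yields

$$\mathbb E\chi(bN_\nu)\le\mathbb E\chi(b_0N_1)+\nu w(b)-w(b_0),\qquad w(b):=\mathbb E\big[\chi(b_0N_1+b)-\chi(b_0N_1)\big].$$

Here $\mathbb E\chi(b_0N_1)=e^{-\gamma}$. The function $w$ is concave, and $w'(b_0)=\gamma-\mathbb E\log(N_1+1)=0$. With $\beta:=w(b_0)\ge w(0)=0$, we conclude that

$$0\le\max_{b\ge0}\mathbb E\chi(bN_\nu)\le e^{-\gamma}+\beta(\nu-1)\qquad\text{for all }\nu\ge0.\tag{13}$$

*The No case.* Fix $\epsilon>0$ and put $\zeta=\epsilon^3/h^2$. Let $a$ have at most $k$ nonzero entries. Its support assigns a list of labels to each vertex. Let $n_e$ be the total length of the lists on the edge $e$, and let $\nu_e=n_e/h$. By regularity, the average of $\nu_e$ is at most one.

Call $e$ *bad* if $\nu_e>1/\epsilon$, or if two of its vertices have listed labels with equal projections. The first condition holds for at most a fraction $\epsilon$ of the edges. Choosing labels at random from the lists produces an agreement on each remaining bad edge with probability at least $(\epsilon/h)^2$. So at most a fraction $2\epsilon$ of the edges are bad.

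On any other edge, $Z$ is a weighted sum of at most $n_e$ independent Bernoulli$(1/h)$ variables. By concavity and symmetry, replacing the $n_e$ weights by their mean does not decrease $\mathbb E[\chi(Z)\mid e]$. Optimizing this common weight gives, for $n_e\ge1$,

$$\mathbb E[\chi(Z)\mid e]\le\nu_e\exp\big(-\mathbb E\log(1+\mathrm{Bin}(n_e-1,1/h))\big).$$

As $h\to\infty$, uniformly for $\nu_e\le1/\epsilon$, the right side approaches $\nu_e\exp(-\mathbb E\log(1+N_{\nu_e}))$, which is the maximum in (13). Fix $h$ so that the error is at most $\epsilon$.

Each bad edge contributes at most one, and the affine bound in (13) is nonnegative with $\beta\ge0$. Averaging over the edges gives $\Phi(a)\le k(e^{-\gamma}+3\epsilon)$. By (3),

$$C_k\le\log k+\log(e^{-\gamma}+3\epsilon),$$

and taking $\epsilon$ small completes the proof. ∎
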